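# Combining case-control studies from summaries of limited length: exact efficiency bounds under Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of its data must a case-control study release in order to help a study of another disease? Tang, Lin, Dai and Chen (2021) showed that pooling individual records identifies the logistic intercepts and improves the slopes. We determine what remains when each study publishes one summary of $B$ bits, of any form, without consulting the others.

Our results concern the local asymptotic minimax variance of an intercept or a prespecified log odds ratio, at a Gaussian covariate distribution. There are $N$ subjects and $p\to\infty$ further covariates, with $p=o(\sqrt N)$. The slope vectors have unknown orientation, and that of the target study is not parallel to any other.

If $p^m\log N\ll B\ll\min(p^{m+1},Np)$ for an integer $m\ge1$, we find the optimal variance exactly. It is attained by covariate moments of order at most $m$, weighted by functions of each study's own risk score and the prespecified exposures.

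Suppose also that the case fraction of the target study differs from its prevalence. Then this variance strictly exceeds the pooled bound. For $N$ polynomial in $p$, the pooled bound cannot be reached with $o(Np)$ bits, although $O(p\log N)$ bits suffice after one exchange of messages. For two studies, with the target study fully available, we also find the exact exponential rate at which the excess variance decays in $\sqrt m$.

## 1 Introduction

Logistic regression relates a binary response $Y$ to covariates $X$ through
$$P(Y=1\mid X=x)=\phi(\alpha+\beta^\top x),\qquad \phi(t)=e^t/(1+e^t).$$
When cases and controls are sampled separately, the usual logistic fit estimates the slope consistently and efficiently, but the intercept is lost (Prentice and Pyke, 1979; Breslow, Robins and Wellner, 2000).

Tang *et al.* (2021) observed that case-control studies of different diseases in one population are linked by their common covariate distribution. Their pooled maximum likelihood estimator recovers the intercepts and attains the semiparametric bound. Quan *et al.* (2024) obtained parallel results with an unlabeled sample. Both methods use individual records, which are often unavailable. For a finite-dimensional parameter shared across studies, summaries cause no asymptotic loss (Lin and Zeng, 2010). Here the shared parameter is an entire distribution, and it is natural to ask whether the same is true.

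Methods for using a given external summary were developed by Qin (2000) and Chatterjee *et al.* (2016). Hu *et al.* (2022) derived the efficiency bound for a given asymptotically normal summary of fixed dimension. Closest to our problem, Shi *et al.* (2024) showed that external covariate moments identify the case-control intercept and that adding moments never increases the variance. Huang, Qin and Huang (2026) compared several customary summaries. These papers do not determine the best variance over all summaries.

Lower bounds over all messages are familiar in distributed estimation (Zhang *et al.*, 2013; Barnes, Han and Özgür, 2020). Advantages of interaction were proved for other problems by Arjevani and Shamir (2015) and Dagan and Feldman (2020). Those bounds concern orders of magnitude. In our problem the competing procedures all converge at the rate $N^{-1/2}$, so the exact constant is needed.

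In this paper, we find that constant in a local minimax problem at Gaussian covariates, with $p\to\infty$, $p=o(\sqrt N)$ and slopes of unknown orientation, that of the target study being parallel to no other. For $N$ polynomial in $p$, it is a step function of $\log B/\log p$ (Theorem 1). Unless the target study samples cases at their population frequency, every step below the size of the data matrix lies strictly above the pooled bound (Theorem 2). The efficiency theorem of Tang *et al.* therefore has no general counterpart for short summaries. Theorem 3 measures the gap for two studies. Section 3 gives examples in which almost all the benefit of combining is lost.

Several ingredients are borrowed. Polynomial summaries for logistic models were proposed by Huggins, Adams and Broderick (2017). A staircase in polynomial degree occurs in kernel regression (Ghorbani *et al.*, 2021). Our main lemma uses the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986). The link between Hermite coefficients and analyticity in a strip is due to Hille (1940).

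## 2 Theory and Methods

There are $K\ge2$ independent studies. Write $X=(T,Z)$, where $T\in\mathbb R^r$ contains a fixed number of prespecified exposures and $Z\in\mathbb R^p$ contains the other covariates. The studies share an unknown covariate density $f$, and
$$P(Y_k=1\mid X)=\phi(\alpha_k+\gamma_k^\top T+\beta_k^\top Z),\qquad k=1,\dots,K.$$
Study $k$ samples $n_{k1}$ cases and $n_{k0}$ controls. Let $N=\sum_{k,y}n_{ky}$, and suppose that $n_{ky}/N\to\rho_{ky}>0$. Let $\theta$ collect all regression parameters. The target is
$$\tau(\theta)=v^\top(\alpha_1,\gamma_1^\top)^\top$$
for a fixed $v\ne0$.

### 2.1 Summaries and the minimax risk

Study $k$ publishes a message $M_k$, computed from its own data and taking at most $2^{B_k}$ values. The choice $B_k=\infty$ allows it to release everything. An analyst then computes $\hat\tau$ from $M_1,\dots,M_K$. All parties may use random numbers independent of the data, privately or in common.

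Fix $\alpha_{k,0}$, $\gamma_{k,0}$ and vectors $b_1,\dots,b_K\in\mathbb R^q$. A *frame* is a matrix with orthonormal columns. For a $p\times q$ frame $U$, let $\theta(U)$ have components $(\alpha_{k,0},\gamma_{k,0},Ub_k)$. Thus the lengths of the $\beta_k$ and the angles between them are fixed, while their orientation is free. The value $\tau_0=\tau\{\theta(U)\}$ does not depend on $U$.

Let $f_0$ be the standard normal density. For a radius $\delta=\delta_N$, set
$$\Theta_N=\{(\theta,f):\ |\theta-\theta(U)|\le\delta\text{ for some frame }U,\ \ \sup|f/f_0-1|\le\delta\}.$$
We study the risk
$$R_N=\inf\ \sup_{\Theta_N}E_{\theta,f}\{\hat\tau-\tau(\theta)\}^2,$$
where the infimum is over all summaries of the given lengths and all estimators. As usual in local minimax theory, procedures may depend on the constants defining $\Theta_N$. They may not depend on $U$. A lower bound for $R_N$ holds for every larger parameter space.

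### 2.2 The score functions and the variance bounds

At $(\theta(U),f_0)$, put $S=U^\top Z$. Then $(T,S)$ is standard normal of fixed dimension, and expectations in this subsection refer to that law. Define
$$\eta_k=\alpha_{k,0}+\gamma_{k,0}^\top T+b_k^\top S,\qquad \phi_k=\phi(\eta_k),\qquad c_k=E\phi_k .$$
With $A_{k1}=\rho_{k1}/c_k$ and $A_{k0}=\rho_{k0}/(1-c_k)$, let
$$w_{k1}=A_{k1}\phi_k,\qquad w_{k0}=A_{k0}(1-\phi_k),\qquad h_k=w_{k0}+w_{k1},\qquad \pi_k=w_{k1}/h_k.$$
Sample $(k,y)$ has density $w_{ky}f_0/\rho_{ky}$. Each $h_k$ is bounded away from zero and infinity. For arrays $\psi=(\psi_{ky})$ of functions of $(T,S)$, use the inner product
$$\langle\psi,\psi'\rangle=\sum_{k,y}E(w_{ky}\psi_{ky}\psi'_{ky}).$$

A direction $\zeta=(a,e,g)$ consists of affine functions $a_k(T,S)$ perturbing the $\eta_k$, centring constants $e_{ky}$, and a square-integrable function $g(T,S)$ perturbing $\log f$. Its score is
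$$s_{ky}(\zeta)=\ell_{ky}+g,\qquad \ell_{ky}=(y-\phi_k)a_k-e_{ky}.$$
Let $\dot\tau(\zeta)$ be $v^\top$ applied to the intercept and the $T$-coefficients of $a_1$.

Put $W_k=(T,b_k^\top S)$, and let $S_k^\perp$ be the component of $S$ orthogonal to $b_k$. Study $k$ can learn the direction of its own risk score, but its data do not reveal the directions that define $S_k^\perp$.

Let $\mathbf m=(m_1,\dots,m_K)$ with $m_k\in\{1,2,\dots,\infty\}$. For each fixed value of $W_k$, let $\Pi_k$ project onto the polynomials of degree at most $m_k$ in $S_k^\perp$. It is the identity when $m_k=\infty$. Since $w_{ky}$ depends only on $W_k$, the map $\Pi\psi=(\Pi_k\psi_{ky})$ is an orthogonal projection, and $\Pi\ell=\ell$. Define $V_{\mathbf m}$ by
$$\frac1{V_{\mathbf m}}=\inf\{\|\Pi s(\zeta)\|^2:\ \dot\tau(\zeta)=1\}.\tag{1}$$
This constant does not depend on $p$, $N$ or $U$, and it is nonincreasing in each $m_k$. Write $V_\infty$ when every $m_k$ is infinite.

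Any array can be written as
$$\psi_{ky}=\lambda_k/h_k+(y-\pi_k)\mu_k,\qquad \lambda_k=\sum_yw_{ky}\psi_{ky},\quad \mu_k=\psi_{k1}-\psi_{k0},$$
and then
$$\langle\psi,\psi'\rangle=\sum_kE\{\lambda_k\lambda_k'/h_k+h_k\pi_k(1-\pi_k)\mu_k\mu_k'\}.\tag{2}$$
Call $\psi$ *elementary* if all the $\lambda_k$ and $\mu_k$ are polynomials.

**Proposition 1.** *Suppose that $b_1$ and $b_2$ are linearly independent. Then $0<V_{\mathbf m}<\infty$, and $V_{\mathbf m}$ is the minimum of $\|\psi\|^2$ subject to*
$$\Pi\psi=\psi,\qquad \langle\psi,s(\zeta)\rangle=\dot\tau(\zeta)\quad\text{for all }\zeta.\tag{3}$$
*The elementary solutions of (3) are dense among all solutions.*

**Remark 1.** Varying $g$ in (3) gives $\sum_k\lambda_k=0$. Also, the part of $Z$ orthogonal to $U$ is centred and independent of $(T,S)$. The second identity in (3) therefore extends to all square-integrable $g(X)$ and all affine $a_k(X)$. In particular, $V_\infty$ is the semiparametric efficiency bound for the pooled records, for every $p$. This is the bound studied by Tang *et al.* Their theorems assume bounded covariates, while their simulations include Gaussian ones.

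### 2.3 An algorithm

Take an elementary solution of (3). It is a finite sum
$$\psi_{ky}=\sum_jC_{kyj}(T,b_k^\top S)\,P_{kj}(S),$$
where the $P_{kj}$ are monomials of degree at most $m_k$. The weights $C_{kyj}$ are smooth, and they and their gradients grow at most polynomially.

**Algorithm 1.**

*Step 1.* Study $k$ sets aside $n'=\lceil p^{1/2}N^{3/4}\rceil$ cases. It multiplies their mean of $Z$ by $c_k/E\{\phi_k(1-\phi_k)\}$, projects onto the ball of radius $|b_k|$, and rounds to multiples of $1/N$. Call the result $\hat\beta_k$.

*Step 2.* Study $k$ publishes $\hat\beta_k$. If $m_k<\infty$, it also publishes the averages of
$$C_{kyj}(T,\hat\beta_k^\top Z)\,Z^{\otimes l},\qquad 0\le l\le m_k,$$
over its remaining cases ($y=1$) and over its controls ($y=0$), with $O(\log N)$ bits per entry. If $m_k=\infty$, it publishes randomly rounded records instead, as described in Section S4.

*Step 3.* The analyst chooses a frame $\hat U$ minimizing $\sum_k|\hat Ub_k-\hat\beta_k|^2$ and sets
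$$\hat\psi_{ky}(X)=\sum_jC_{kyj}(T,\hat\beta_k^\top Z)P_{kj}(\hat U^\top Z).$$
Up to rounding, the messages determine the average $\bar\psi_{ky}$ of this function in sample $(k,y)$. The estimator is
$$\hat\tau=\tau_0+\sum_{k,y}\rho_{ky}\Big(\bar\psi_{ky}-\int\hat\psi_{ky}\,d\hat P_{ky}\Big),\tag{4}$$
where $\hat P_{ky}$ is the law of an observation in sample $(k,y)$ under $(\theta(\hat U),f_0)$.

### 2.4 Asymptotic properties

We use the following conditions.

- **(C1)** $p\to\infty$, $p^2/N\to0$, $N^{1/2}\delta\to\infty$ and $N^{1/4}\delta\to0$.
- **(C2)** The $b_k$ span $\mathbb R^q$, and $b_1$ and $b_k$ are linearly independent for each $k\ge2$.
- **(C3)** $\rho_{11}/(\rho_{10}+\rho_{11})\ne c_1$, or equivalently $A_{11}\ne A_{10}$.

Condition (C2) permits correlated risk scores. Condition (C3) says that the first study oversamples or undersamples its cases, as case-control studies normally do.

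**Theorem 1** (Exact variance for summaries of given lengths). *Assume (C1) and (C2), and fix $\mathbf m$.*

*(a) If $B_k+p^{m_k}=o\{\min(p^{m_k+1},Np)\}$ whenever $m_k<\infty$, then $\liminf NR_N\ge V_{\mathbf m}$.*

*(b) If $B_k/(p^{m_k}\log N)\to\infty$ whenever $m_k<\infty$, and $B_k/(Np)\to\infty$ whenever $m_k=\infty$, then $\limsup NR_N\le V_{\mathbf m}$.*

For example, let $N\sim p^\nu$ with $\nu>2$, and let $B_k\sim p^{\kappa_k}$. Take $m_k=\lfloor\kappa_k\rfloor$ for noninteger $\kappa_k\in(1,\nu+1)$, and $m_k=\infty$ for $\kappa_k>\nu+1$. Then $NR_N\to V_{\mathbf m}$. Thus no summaries of $p^{2.99}$ bits do asymptotically better than weighted first and second moments.

**Theorem 2** (The price of pooled efficiency). *Assume (C1)–(C3).*

*(a) If $m_k<\infty$ for some $k\ge2$, then $V_{\mathbf m}>V_\infty$.*

*(b) Suppose that $N\le p^\nu$ for a fixed $\nu$. If $B_k=o(Np)$ for some $k\ge2$, then $\liminf NR_N>V_\infty$, even when all other studies release their records.*

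*(c) If each study may broadcast one message before the summaries are computed, then $O(p\log N)$ bits per study suffice for $N$ times the minimax risk to converge to $V_\infty$.*

By Theorem 1(b), the order $Np$ in part (b) is sharp. It amounts to a constant number of bits for each entry of the data matrix. The protocol in part (c) resembles the single round trip used by Huang *et al.* (2025) for blockwise missing data.

**Theorem 3** (Size of the gap). *Let $K=2$ and assume (C2) and (C3). Let $b>0$ be the distance from $b_1$ to the line spanned by $b_2$. Then, as $m\to\infty$,*
$$V_{(\infty,m)}-V_\infty=\exp\Big\{-\frac{2\pi}{b}\sqrt m+o(\sqrt m)\Big\}.$$

**Remark 2.** The number $b$ is the conditional standard deviation of the first log odds, given $T$ and the second log odds. The exponent does not depend on the prevalences, the sampling fractions or the target $v$. The least $m$ with $V_{(\infty,m)}\le(1+\epsilon)V_\infty$ satisfies
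$$m(\epsilon)\sim\Big(\frac b{2\pi}\log\frac1\epsilon\Big)^2,\qquad \epsilon\to0.$$
Fix a small $\epsilon$, let $N\sim p^\nu$ with $\nu>m(\epsilon)$, and let the first study be fully available. Then $p^{m(\epsilon)+o(1)}$ bits from the second study are necessary and sufficient to keep the variance inflation at most $1+\epsilon$.

**Remark 3.** At the edges of the steps, such as $B_k\asymp p^m$ or $B_k\asymp Np$, Theorem 1 gives bounds but not the limit. We do not treat non-Gaussian centres $f_0$. Algorithm 1 establishes local attainability and is not claimed to be adaptive.

## 3 Examples

The gap can be large. Take $K=2$, $r=1$, $b_1=(b,0)^\top$, $b_2=(0,1)^\top$ and $\gamma_{1,0}=\gamma_{2,0}=\alpha_{2,0}=0$. The two diseases then have independent risk scores. Let each study have equally many cases and controls, and let the second contain a fraction $\rho$ of all subjects.

**Proposition 2.**

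*(a) Let the target be the intercept $\alpha_1$. For fixed $b>0$ and $m\ge1$,*
$$\limsup_{c_1\to0}\ \limsup_{\rho\to0}\ \frac{V_\infty}{V_{(\infty,m)}}\le\frac{1}{e^{b^2}-1}\sum_{l=1}^m\frac{b^{2l}}{l!}.$$

*(b) Let the target be the log odds ratio $\gamma_1$, and let $c_1=0.01$. Write $V_{\rm single}/N$ for the asymptotic variance of the usual logistic estimator from study 1 alone. For every $m\ge1$ there are $\rho$ and $b$ such that*
$$V_\infty<V_{\rm single}/10,\qquad V_{(\infty,m)}>0.99\,V_{\rm single}.$$

For $b=3$ and $m=2$, the bound in (a) is below $1/160$. So, for a sufficiently rare disease and a sufficiently small second study, every summary of $o(p^3)$ bits inflates the asymptotic variance of the intercept more than 160-fold under (C1). In (b), pooling reduces the variance tenfold, while summaries at level $m$ reduce it by less than one percent.

## Supplementary material

Constants $C$ do not depend on $N$, $p$ or the $B_k$.

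### S1. Proof of Proposition 1

Let $\mathcal N_{\mathbf m}=\{\psi:\Pi\psi=\psi,\ \sum_k\lambda_k=0\}$. On this space, (3) reduces to the finitely many linear conditions $\langle\psi,\ell(a,e)\rangle=\dot\tau(a,e,0)$. They are solvable provided that $\ell(a,e)\perp\mathcal N_{\mathbf m}$ implies $a_1=0$.

Suppose that $\ell\perp\mathcal N_{\mathbf m}$. First test against $\lambda_k=0$ and $\mu_k=\ell_{k1}-\ell_{k0}$, which is affine. By (2), $\ell_{k1}=\ell_{k0}$. Hence each $a_k$ is constant and $\ell_{ky}=-a_k\phi_k-e_{k0}$.

Next let $\lambda_1=-\lambda_2$ be linear in $S$, with all other components zero. Gaussian integration by parts gives
$$a_1b_1E\{\phi_1(1-\phi_1)\}=a_2b_2E\{\phi_2(1-\phi_2)\}.$$
So $a_1=0$, and (3) is solvable.

By the Riesz theorem, the least value of $\|\psi\|^2$ in (3) is the squared norm of the functional $\Pi s(\zeta)\mapsto\dot\tau(\zeta)$. By (1), this is $V_{\mathbf m}$. It is positive because $v\neq0$.

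Elementary arrays are dense in $\mathcal N_{\mathbf m}$. To see this, truncate the Hermite expansions of all the $\lambda_k$ at the same total degree. This commutes with every $\Pi_k$ and preserves $\sum_k\lambda_k=0$. For $\mu_k$, first multiply by the indicator of $\{\pi_k(1-\pi_k)>\epsilon\}$, which is a function of $W_k$, and then truncate. Convergence follows from (2).

The continuous map $\psi\mapsto\langle\psi,\ell(\cdot)\rangle$ has finite-dimensional range. Its range on the elementary arrays is therefore the same as on $\mathcal N_{\mathbf m}$. It follows that:

> **(F)** This map has a linear right inverse on its range, with values in a fixed finite-dimensional space of elementary arrays in $\mathcal N_{\mathbf m}$.

Using (F), an elementary approximation to a solution of (3) can be corrected to an exact solution. The correction is at most a constant times the approximation error. ∎

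### S2. Short messages miss the high degrees

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent $N(0,I_p)$ vectors, $n\le N$, and let $U$ be an independent uniform $p\times q$ frame. Let $g_1,\dots,g_n$ be continuously differentiable functions on $\mathbb R^q$. Assume that they are orthogonal, under the normal law, to all polynomials of degree at most $m$, and that $|\nabla g_i(s)|\le C_0(1+|s|)^m$. Put*
$$H=N^{-1/2}\sum_ig_i(U^\top Z_i).$$
*Let $M$ be a function of $\mathbf Z=(Z_1,\dots,Z_n)$ with at most $2^B$ values, $B\ge1$. For every bounded, continuously differentiable $\chi$ with $|\chi'|\le1$,*
$$E\big|E\{\chi(H)\mid M,U\}-E\chi(H)\big|\le C\Big(\frac B{p^{m+1}}+\frac B{Np}\Big)^{1/4},$$
*where $C$ depends only on $C_0$, $m$ and $q$.*

*Proof.* Let $\sigma_j(U)$ be the sign of the difference inside the absolute value when $M=j$. Define
$$\Phi_j(\mathbf Z)=\int\sigma_j(U)\,\chi\{H(\mathbf Z,U)\}\,dU,$$
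where $dU$ is the uniform probability on frames. Let $\mathbf Z'$ be an independent copy of $\mathbf Z$. The law of $H$ given $U$ does not depend on $U$, so the quantity to be bounded equals
$$E\{\Phi_M(\mathbf Z)-\Phi_M(\mathbf Z')\}\le E\max_j\{\Phi_j(\mathbf Z)-\Phi_j(\mathbf Z')\}.$$
Integrate along the path $\mathbf Z\sin t+\mathbf Z'\cos t$, $0\le t\le\pi/2$. At each $t$, its position and velocity are independent standard normal arrays. The last display is thus at most
$$\frac\pi2E\max_j\nabla\Phi_j(\mathbf Z)\cdot\mathbf Z'=\frac\pi2E\max_j\int\sigma_j(U)\chi'\{H(\mathbf Z,U)\}\,G(U)\,dU,\tag{5}$$
where $G(U)=N^{-1/2}\sum_i\nabla g_i(U^\top Z_i)^\top U^\top Z_i'$.

Given $\mathbf Z$, the multipliers $\sigma_j\chi'(H)$ are fixed elements of the unit ball of $L^2(dU)$. The function $G$ is centred Gaussian, with covariance kernel
$$\Omega(U,U')=N^{-1}\sum_i\nabla g_i(U^\top Z_i)^\top(U^\top U')\nabla g_i(U'^\top Z_i).$$
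Split $G$ according to whether the eigenvalues of $\Omega$ exceed a level $x>0$. The part with larger eigenvalues has mean squared norm at most $\|\Omega\|_{HS}^2/x$. The other part gives at most $2^B$ centred normal variables, each of variance at most $x$. The conditional expectation of the maximum in (5) is therefore at most
$$\|\Omega\|_{HS}/\sqrt x+\sqrt{2xB\log2}.$$
With $x=\|\Omega\|_{HS}/\sqrt B$, this is at most $3(B\|\Omega\|_{HS}^2)^{1/4}$.

It remains to bound $E\|\Omega\|_{HS}^2$. Let $\varrho$ be the operator norm of $U^\top U'$. Hermite components of different degrees in $U^\top Z_i$ and $U'^\top Z_i$ are uncorrelated. Components of the same degree $l$ are paired through $(U^\top U')^{\otimes l}$, so their correlation is at most $\varrho^l$ in absolute value.

Every partial derivative of $g_i$ contains only degrees $l\ge m$. Hence $|E\,\Omega(U,U')|\le C\varrho^{m+1}$. By independence, $\operatorname{var}\Omega(U,U')\le C\varrho^2/N$.

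Each entry of $U^\top U'$ is distributed as one coordinate of a uniform unit vector, so $E\varrho^{2l}\le C_lp^{-l}$. Therefore
$$E\|\Omega\|_{HS}^2\le C\{p^{-(m+1)}+(Np)^{-1}\}.$$
Jensen's inequality completes the proof. ∎

### S3. Proof of Theorem 1(a)

*Step 1: a submodel.* In (1) we may restrict $g$ to have mean zero and to be a constant plus a smooth compactly supported function. This follows from density, since constants can be absorbed into $e$. We may also choose $e_{ky}$ to centre $s_{ky}$ in sample $(k,y)$, since that choice minimizes $\|\Pi s\|$.

Fix such a $\zeta$ with $\dot\tau(\zeta)=1$, and put $Q=\|\Pi s(\zeta)\|^2$. It suffices to prove that $\liminf NR_N\ge1/Q$.

For a frame $U$ and a fixed $t\in\mathbb R$, use the log odds $\eta_k+ta_k/\sqrt N$ and the density $f_0(1+tg/\sqrt N)$. For large $N$, this parameter lies in $\Theta_N$ for every $U$. Its target is $\tau_0+t/\sqrt N$.

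Draw $U$ uniformly and work under $t=0$. Summing over the subjects of study $k$, define
$$L_k=N^{-1/2}\sum_i(\Pi_ks_{ky_i})(T_i,S_i),\qquad H_k=N^{-1/2}\sum_i(g-\Pi_kg)(T_i,S_i).$$
The likelihood ratio $\Lambda_t$ given $U$ involves only the variables $(T_i,S_i)$, whose law does not depend on $p$ or $U$. Classical local asymptotic normality (van der Vaart, 1998, Theorem 7.2), applied to each sample, gives
$$\log\Lambda_t=t\sum_k(L_k+H_k)-\frac{t^2}2\Big(Q+\sum_k\sigma_k^2\Big)+o_P(1).\tag{6}$$
Here $\sigma_k^2=E\{h_k(g-\Pi_kg)^2\}$. Moreover, $\sum_kL_k\Rightarrow N(0,Q)$ and $H_k\Rightarrow N(0,\sigma_k^2)$.

We may assume that $R=\liminf NR_N$ is finite. Choose asymptotically optimal procedures along a subsequence attaining $R$. Then $\xi=\sqrt N(\hat\tau-\tau_0)$ is tight. Along a further subsequence,
$$(\xi,L_1,H_1,\dots,L_K,H_K)\Rightarrow(\xi^*,L_1^*,H_1^*,\dots,L_K^*,H_K^*).$$

*Step 2: each $H_k^*$ is independent of the vector of all the other limit variables.* If $m_k=\infty$, then $H_k=0$. Otherwise, condition on $Ub_k$, on the values of $W_k$ in study $k$, and on all random numbers used by the procedure.

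The components of the $Z_i$ in study $k$ orthogonal to $Ub_k$ are then independent standard normal vectors of dimension $p-1$. The rest of the frame, say $U'$, is an independent uniform $(p-1)\times(q-1)$ frame. The functions $g-\Pi_kg$, with $W_k$ fixed, satisfy the hypotheses of Lemma 1 with a common $C_0$.

As a function of $U'$, the variable $L_k$ is a polynomial of degree at most $m_k$. It therefore lies in a fixed subspace of $L^2(dU')$ of dimension at most $Cp^{m_k}$. Its unconditional mean squared norm is bounded.

Replace this polynomial by the nearest point $\tilde L_k$ in an $\epsilon$-net of the ball of radius $1/\epsilon$ in that subspace. The net can be indexed with $C_\epsilon p^{m_k}$ bits. By Markov's inequality,
$$E\min(|L_k-\tilde L_k(U')|,1)\le C\epsilon.\tag{7}$$
The pair $(M_k,\tilde L_k)$ does not depend on $U'$, and its length is $o\{\min(p^{m_k+1},Np)\}$.

Let $\Psi$ be a bounded Lipschitz function of $\xi$, all the $L_j$, and the $H_j$ with $j\ne k$. Let $\tilde\Psi$ be the same function with $\tilde L_k(U')$ in place of $L_k$. The studies are independent given $U$. After the other studies are integrated out, $\tilde\Psi$ thus depends on the data of study $k$ only through $(M_k,\tilde L_k)$.

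For $\chi$ as in Lemma 1, that lemma now shows that $E\{\tilde\Psi\chi(H_k)\}$ changes by $o(1)$ when $\chi(H_k)$ is replaced by its mean under our conditioning. This mean converges in probability to $E\chi(H_k^*)$, by the law of large numbers for the conditional variance and Lyapunov's theorem. Using (7) and letting $\epsilon\to0$, we get
$$E\{\Psi^*\chi(H_k^*)\}=E\Psi^*\,E\chi(H_k^*),$$
where $\Psi^*$ is $\Psi$ evaluated at the limit variables. This proves the claim.

*Step 3: the limit experiment.* Put $L^*=\sum_kL_k^*$. For each $t$, equation (6), the portmanteau theorem and Step 2 give
$$R\ge\liminf E\{(\xi-t)^2\Lambda_t\}\ge E\{(\xi^*-t)^2\exp(tL^*-t^2Q/2)\}.$$
The right side is the risk of a randomized estimator of $t$ based on one observation from $N(tQ,Q)$. Averaging over the prior $t\sim N(0,x)$ gives $R\ge1/(Q+1/x)$. Let $x\to\infty$. ∎

### S4. Proof of Theorem 1(b)

Fix an elementary solution $\psi$ of (3). Let $(\theta,f)\in\Theta_N$, with frame $U$, and write $P_{ky}$ for the true sampling laws. All bounds below are uniform over $\Theta_N$.

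*An expansion.* Let $U'$ be a frame, and let $P'_{ky}$ be the sampling laws at $(\theta(U'),f_0)$. Suppose that $x=\delta+|\theta-\theta(U')|$ is bounded. Let $\Delta_k(X)$ be the true log odds minus the log odds at $\theta(U')$. Under $f_0$ it is normal, with mean and standard deviation at most $x$ in absolute value. The first two derivatives of $\log\phi$ and $\log(1-\phi)$ are bounded, so Taylor's formula gives
$$\frac{dP_{ky}}{dP'_{ky}}=1+(y-\phi_k)\Delta_k+(f/f_0-1)-e_{ky}+O(x^2)\quad\text{in }L^2(P'_{ky}).\tag{8}$$
Here $\phi_k$ is evaluated at $\theta(U')$ and $e_{ky}$ is the centring constant. The linear term has norm $O(x)$.

*The pilot estimates.* At $(\theta(U),f_0)$, the mean of $Z$ among the cases of study $k$ is $Ub_kE\{\phi_k(1-\phi_k)\}/c_k$. By (8), the true mean differs from it by $O(\delta)$ in every unit direction. Hence the bounded variable $\hat x=\delta+\sum_k|\hat\beta_k-Ub_k|$ satisfies
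$$E\hat x^4\le C(\delta^4+p^2/n'^2)=o(1/N).$$
Also $n'=o(N)$. By the choice of $\hat U$, both $|\theta-\theta(\hat U)|$ and $|\hat\beta_k-\hat Ub_k|$ are $O(\hat x)$.

*Risk before rounding.* Condition on the pilot samples. The mean value theorem and Hölder's inequality give
$$\|\hat\psi_{ky}-\psi_{ky}(T,\hat U^\top Z)\|_{L^4(f_0)}\le C\hat x.$$
Apply (8) with $U'=\hat U$. By Remark 1, the conditional mean of (4) is $\tau(\theta)+O(\hat x^2)$. By (8) and the Cauchy–Schwarz inequality, its conditional variance is at most $N^{-1}\{\|\psi\|^2+C\hat x+o(1)\}$. Thus
$$NE\{\hat\tau-\tau(\theta)\}^2\le\|\psi\|^2+o(1).\tag{9}$$

*Coding when $m_k<\infty$.* There are $O(p^{m_k})$ averages, each with bounded fourth moment. Clip them at $\pm N^{m_k+2}$ and round to multiples of $N^{-m_k-2}$. This uses $O(p^{m_k}\log N)$ bits, and the total mean squared error is $o(1/N)$. The analyst contracts these tensors with tensors of bounded Euclidean norm, so (9) is preserved.

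*Coding when $m_k=\infty$.* Let $l$ be the largest degree of the $P_{kj}$. Random rounding sends a number to one of the two neighbouring multiples of $\epsilon$, without bias. For each subject, publish random roundings of the weights $C_{kyj}(T,\hat\beta_k^\top Z)$ and $l$ independent coordinatewise roundings of $Z$.

The analyst uses a different copy of $Z$ for each linear factor of a monomial. The resulting estimate of $\hat\psi_{ky}(X)$ is conditionally unbiased. Each factor has rounding variance at most $\epsilon^2$, since the columns of $\hat U$ are unit vectors. This adds at most $C\epsilon^2$ to (9).

With a unary code for integers, the length of one record has second moment at most $C_\epsilon p^2$. Since $B_k/(Np)\to\infty$, Chebyshev's inequality shows that the budget is exceeded with probability $O(1/N)$. On that event the study sends a failure symbol and the analyst reports $\tau_0$. This adds $O(\delta^2)$ to (9).

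Finally let $\epsilon\to0$, and let $\|\psi\|^2\to V_{\mathbf m}$ using Proposition 1. ∎

### S5. Proof of Theorem 2

The map $g\mapsto s(0,0,g)$ is bounded below, and $(a,e)$ is finite-dimensional. The scores therefore form a closed subspace. Hence the unique minimizer in Proposition 1 for $V_\infty$ is a score, $\psi^*=s(a,e,g^*)$. Its component $a_1$ is nonzero, because $\dot\tau(a,e,g^*)=\|\psi^*\|^2>0$. The identity $\sum_k\lambda_k=0$ gives
$$g^*=-\frac{\sum_kG_k}{\sum_kh_k},\qquad G_k=(A_{k1}-A_{k0})\phi_k(1-\phi_k)a_k-\sum_yw_{ky}e_{ky}.\tag{10}$$

(a) If $V_{\mathbf m}=V_\infty$, uniqueness gives $\Pi\psi^*=\psi^*$, and so $g^*=\Pi_kg^*$. By (C2), there is a direction in $S$ orthogonal to $b_k$ but not to $b_1$. Then $g^*$ is a polynomial on almost every line in that direction.

Let $z$ be the coordinate on such a line, and continue (10) meromorphically. Let $z_0$ solve $\eta_1=i\pi$, so that $\phi_1$ has a simple pole at $z_0$. Two further facts hold for almost every line.

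- No other $\phi_j$ has a pole at $z_0$. Otherwise the line would meet $\{\eta_1=\eta_j=0\}$, which has codimension two by (C2).
- $a_1(z_0)\ne0$. A real affine function with a nonreal zero vanishes on the whole line, whereas $a_1\neq0$.

By (C3), the numerator of (10) then has a double pole at $z_0$ and the denominator has a simple pole. So $g^*$ has a simple pole, which is a contradiction.

(b) Consider any subsequence. Let $m\ge1$ be the least integer such that $B_k/p^{m+1}\to0$ along some further subsequence. Then $m\le\lceil\nu\rceil$. Either $m=1$ or $p^m=O(B_k)$, and in both cases $p^m=o(Np)$.

Apply Theorem 1(a) along the further subsequence, with $m_k=m$ and all other levels infinite. By monotonicity, $\liminf NR_N$ is at least the constant for $m_k=\lceil\nu\rceil$. This exceeds $V_\infty$ by (a).

(c) The studies broadcast the $\hat\beta_k$, so that all of them know $\hat U$. Each then reports only $\bar\psi_{k0}$ and $\bar\psi_{k1}$, using $O(\log N)$ bits. Inequality (9) holds with $\|\psi\|^2$ arbitrarily close to $V_\infty$. The matching lower bound is Theorem 1(a) with all levels infinite. ∎

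### S6. Proof of Theorem 3

In the next lemma, norms are taken under $N(0,1)$, and $\mathcal P_m$ is the projection onto polynomials of degree at most $m$.

**Lemma 2.**

*(a) If $u$ is analytic near the strip $|\operatorname{Im}z|\le\omega$ and $|u(z)|\le A(1+|z|)^5$ there, then $\|u-\mathcal P_mu\|\le A\exp\{-\omega\sqrt m+O(\log m)\}$. The remainder depends only on $\omega$ and $m$.*

*(b) A polynomial $P$ of degree at most $n$ satisfies $|P(x+iy)|\le C_x(1+\sqrt n)e^{|y|\sqrt n}\|P\|$, with $C_x$ locally bounded.*

*Proof.* Let $u_l$ be the orthonormal Hermite coefficients of $u$. Then $\|u^{(j)}\|^2=\sum_ll(l-1)\cdots(l-j+1)|u_l|^2$. For $j<m$, this identity and Cauchy's estimate give
$$(m-j)^{j/2}\|u-\mathcal P_mu\|\le\|u^{(j)}\|\le CA\,j!\,\omega^{-j}.$$
Take $j=\lfloor\omega\sqrt m\rfloor$ and use Stirling's formula to obtain (a).

The same identity gives $\|P^{(j)}\|\le n^{j/2}\|P\|$. By Taylor's formula, $\|P(\cdot+iy)\|\le e^{|y|\sqrt n}\|P\|$. Part (b) follows from the local Sobolev inequality $|u(x)|\le C_x(\|u\|+\|u'\|)$. ∎

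*Reduction to approximation.* Let $\epsilon_m^2=E(g^*-\Pi_2g^*)^2$, with $m_2=m$. Every solution $\psi$ of (3) has $\psi-\psi^*$ orthogonal to all scores. Consequently
$$\|\psi\|^2-V_\infty=\|\psi-\psi^*\|^2\ge\|\psi^*-\Pi\psi^*\|^2\ge\epsilon_m^2/C.$$

Conversely, $\psi^*$ has $\lambda_2=-\lambda_1=h_2g^*+G_2$ and affine $\mu_k$. Replace $\lambda_2$ by $\Pi_2\lambda_2$ and $\lambda_1$ by $-\Pi_2\lambda_2$. This gives an element of $\mathcal N_{(\infty,m)}$ within $C\epsilon_m$ of $\psi^*$.

Restore the remaining constraints using (F) with all levels infinite. The correction has norm $O(\epsilon_m)$, and it belongs to $\mathcal N_{(\infty,m)}$ for all large $m$. Thus
$$V_{(\infty,m)}-V_\infty\asymp\epsilon_m^2.\tag{11}$$

*The form of $g^*$.* Use the coordinates $W=W_2$ and $z=S_2^\perp$, oriented so that $\eta_1$ has slope $b$ in $z$. Put
$$\kappa=\log\frac{A_{11}+h_2}{A_{10}+h_2},\qquad \tilde\phi=\phi(\eta_1+\kappa).$$
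The number $\kappa$ is nonzero and depends only on $W$. Direct calculation gives
$$\frac{\phi_1}{h_1+h_2}=\frac{\tilde\phi}{A_{11}+h_2},\qquad\frac{1-\phi_1}{h_1+h_2}=\frac{1-\tilde\phi}{A_{10}+h_2},\qquad\frac{(A_{11}-A_{10})\phi_1(1-\phi_1)}{h_1+h_2}=\tilde\phi-\phi_1.$$
Substituting in (10),
$$g^*=a_1\phi(\eta_1)+d_1\phi(\eta_1+\kappa)+d_0,\tag{12}$$
where $a_1,d_0,d_1$ are real affine functions of $z$ with coefficients $O(1+|W|)$.

*Upper bound.* Put $\omega_0=\pi/b$. The function $\phi$ is bounded on each horizontal strip about the real axis of half-width less than $\pi$. So Lemma 2(a) applies to (12) for every $\omega<\omega_0$, with $A=C(1+|W|)$. Integrating over $W$ gives $\epsilon_m\le\exp\{-\omega_0\sqrt m+o(\sqrt m)\}$.

*Lower bound.* Fix $W$, and write $g$ for $g^*(W,\cdot)$. For almost every $W$, it has a simple pole at the point $z_0$ where $\eta_1=i\pi$. Note that $\operatorname{Im}z_0=\omega_0$.

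Let $J$ be the monic real quartic with zeros $z_0$, $z_0-\kappa/b$ and their conjugates. These four zeros are distinct. Hence $Jg$ is analytic for $|\operatorname{Im}z|<3\omega_0$, and $(Jg)(z_0)\ne0$. By both parts of Lemma 2, its Hermite series converges locally uniformly for $|\operatorname{Im}z|<2\omega_0$. The limit is $Jg$, by the identity theorem.

Now
$$\mathcal P_{m+4}(Jg)=J\,\mathcal P_mg+\mathcal P_{m+4}\{J(g-\mathcal P_mg)\},$$
and the first term on the right vanishes at $z_0$. By the Hermite recurrence, multiplication by $J$ has norm $O(m^2)$ on polynomials of degree at most $m+4$. By duality, the second term therefore has norm at most $C_Wm^2\|g-\mathcal P_mg\|$. Evaluating at $z_0$ with Lemma 2(b),
$$|(Jg)(z_0)|+o(1)\le C_Wm^{5/2}e^{\omega_0\sqrt m}\|g-\mathcal P_mg\|.$$
Fatou's lemma gives $\liminf m^5e^{2\omega_0\sqrt m}\epsilon_m^2>0$. Together with the upper bound and (11), this proves the theorem. ∎

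### S7. Proof of Proposition 2

In these designs $h_2=\rho$ and $\sum_yw_{2y}(y-\phi_2)=0$.

(a) Take $a_1=1$, $g=\phi_1-c_1$, $e_{1y}=y-c_1$, and all other components zero. Then $s_{1y}=0$, so (1) gives
$$V_{(\infty,m)}\ge\{\rho\operatorname{var}(\Pi_2\phi_1)\}^{-1}.$$

For the pooled bound, take $\lambda_2=-\lambda_1=(\phi_1-c_1)/\operatorname{var}\phi_1$ and $\mu_2=0$. The conditions in (3) for $g$, $a_2$ and $e_{2y}$ then hold. Consider the functional
$$(a_1,e_{10},e_{11})\mapsto\dot\tau-E[\lambda_1\{\pi_1\ell_{11}+(1-\pi_1)\ell_{10}\}].$$
It vanishes when $\ell_{11}=\ell_{10}$, because then $a_1$ is constant and $\ell_{1y}=-a_1\phi_1-e_{10}$. It can therefore be written as $E\{h_1\pi_1(1-\pi_1)\mu_1(\ell_{11}-\ell_{10})\}$ for an affine $\mu_1$.

By (2), this choice of $\mu_1$ solves (3). Since $h_1$ is proportional to $1-\rho$,
$$V_\infty\le(\rho\operatorname{var}\phi_1)^{-1}+C/(1-\rho),$$
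with $C$ independent of $\rho$. Hence the inner upper limit is at most $\operatorname{var}(\Pi_2\phi_1)/\operatorname{var}\phi_1$.

As $c_1\to0$, we have $e^{-\alpha_{1,0}}\phi_1\to e^{bS_1}$ in $L^2$, where $S_1$ is the first coordinate of $S$. The squared Hermite coefficients of this limit are $e^{b^2}b^{2l}/l!$, which proves (a).

(b) Put $D=\pi_1-\phi_1=(A_{11}-A_{10})\phi_1(1-\phi_1)/h_1$, and define
$$I=E\frac{A_{10}A_{11}\phi_1(1-\phi_1)}{h_1},\qquad I'=E\frac{\rho h_1D^2}{\rho+h_1}.$$
The variable $T$ is centred and independent of $Z$ among both cases and controls. The usual logistic variance is thus $V_{\rm single}=1/I$.

Take $a_1=T$, $a_2=0$, $e=0$ and $g=-Th_1D/(h_1+\rho)$. This score has $\sum_k\lambda_k=0$. It is orthogonal to the $a_2$-directions by the identity at the start of the proof. It is orthogonal to the remaining nuisance directions because it is odd in $T$. So it minimizes (1) with all levels infinite. Its squared norm is $I+I'$, whence $V_\infty=1/(I+I')$.

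Taking $g=-TD$ instead gives
$$1/V_{(\infty,m)}\le I+\rho E(\Pi_2D)^2.$$

Now let $b\to\infty$ with $c_1$ and $\rho$ fixed. For continuous $u$, a change of variables gives
$$bE\{\phi_1(1-\phi_1)u(\phi_1)\}\to C_*\int_0^1u(x)\,dx,$$
where $C_*$ is the standard normal density at its $0.99$ quantile. In particular, $I\asymp1/b$. Each fixed Hermite coefficient of $D$ is $O(1/b)$, so $E(\Pi_2D)^2=O(b^{-2})$. Therefore $V_{(\infty,m)}>0.99/I$ for large $b$.

Finally, put $h(x)=A_{11}x+A_{10}(1-x)$. Letting first $b\to\infty$ and then $\rho\to1$,
$$\frac{I+I'}I\to\frac{\int_0^1\{A_{10}A_{11}+(A_{11}-A_{10})^2x(1-x)\}/h(x)\,dx}{\int_0^1A_{10}A_{11}/h(x)\,dx}.$$
This ratio depends only on $A_{11}/A_{10}=99$. The integrand in the numerator equals $A_{11}(1-x)+A_{10}x$, so the ratio is
$$\frac{99^2-1}{198\log99}>10.7.$$
Choose $\rho$ close to one, and then $b$ large. ∎
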